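# Characterizing Environment-Shared Ancestral Graphs via Canonical Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-stationary environment can be modeled as a mixture of sub-environments, each with its own causal DAG. The union of the corresponding maximal ancestral graphs (MAGs) is known to be a MAG, and to describe the mixture, when these graphs are compatible with one partial order. We remove this hypothesis. For an arbitrary mixture of $K$ DAGs on $n$ variables, we give necessary and sufficient conditions for a MAG to have exactly the separations of the mixture. We decide whether such a MAG exists, and construct one when it does, in time $O(Kn^3+n^6)$. Instantaneous effects, conflicting causal orders and changes in any set of mechanisms are allowed. We also characterize the inseparable pairs of every mixture, and show that one-step reinforcement learning dynamics always admit an explicit MAG. In contrast, deciding whether all separations of a mixture hold in a given DAG is coNP-complete, even for $K=2$.

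## 1. Introduction

Causal approaches to non-stationary reinforcement learning (RL) treat the environment as a mixture of stationary sub-environments with a hidden label, and seek one graph for the whole mixture. W. Zhang et al. (2024, Proposition 3.2) prove that the union of the sub-environments' MAGs is a MAG for one-step dynamics in which the label points only to the current state and hidden state. Their proof verifies the *poset compatibility* condition of Saeed et al. (2020). Under that condition, the union graph also has exactly the separations of the mixture (Saeed et al., 2020, Theorem 4.4). To our knowledge, this is the most general guarantee of its kind.

Poset compatibility is only sufficient, and it fails easily. A variable whose parents change with the sub-environment must be a child of the label. Once these edges are included, the condition fails even for the running example of W. Zhang et al. (see Section 4). Some condition is needed, because Saeed et al. exhibit a mixture that no MAG represents. Even the adjacencies that a representing graph must have are only partly understood. Varıcı et al. (2024a) give necessary conditions for a pair to become inseparable through mixing, with matching sufficient conditions for trees.

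In this paper, we settle both questions. Our contributions are the following:

- We give a separation criterion on the original variables, and an exact description of the inseparable pairs of any mixture (Propositions 3.2 and 3.4).
- We characterize the MAGs that represent a mixture, and decide their existence in polynomial time (Theorem 3.6).
- We construct the MAG explicitly under a condition strictly weaker than poset compatibility. It covers one-step RL dynamics with any set of changing mechanisms (Corollary 3.7).
- We prove that testing the mixture's separations for inclusion in those of a graph is coNP-complete (Proposition 3.8).

## 2. Preliminaries

**Ancestral Graphs.** We consider graphs with directed and bidirected edges. Such a graph is *ancestral* if it has no directed cycle and no bidirected edge joins a node to one of its ancestors.

Walks may repeat nodes and edges. An interior occurrence of a node on a walk is a *collider* if both neighboring edges have an arrowhead at it. A walk is *open given $C$* if all its colliders lie in $C$ and all its interior non-colliders lie outside $C$. For distinct $u,v\notin C$, the set $C$ *separates* $u$ and $v$ if no walk between them is open given $C$. This is the walk form of $d$- and $m$-separation (see Sadeghi, 2017, Section 2.3).

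A *MAG* is an ancestral graph in which every non-adjacent pair has a separator. We write $\mathcal J(\mathcal M)$ for the set of triples $(u,v\mid C)$ such that $C$ separates $u$ and $v$ in $\mathcal M$. Two sets are separated exactly when all pairs between them are, so these triples determine all separations.

**Problem Formulation.** A *mixture* $\mu=(\mathcal D_1,\dots,\mathcal D_K;\Delta)$ consists of $K\ge1$ DAGs on a set $V$ of $n$ nodes and a set $\Delta\subseteq V$ of *changing* nodes. The other nodes are *invariant*, and each has the same parents in all the DAGs. The associated distributions are $P=\sum_k\lambda_kP_k$, where $P_k$ factorizes over $\mathcal D_k$ and the conditional distribution of each invariant node does not depend on $k$.

The *mixture DAG* of Saeed et al. (2020) consists of disjoint copies of $\mathcal D_1,\dots,\mathcal D_K$, called *layers*, and a label node $e$ with an edge into every copy of every changing node. Let $[C]$ denote all copies of the nodes in $C$. We say that $C$ separates $u$ and $v$ *in $\mu$* if no walk from $[u]$ to $[v]$ is open given $[C]$. These triples form $\mathcal J(\mu)$. Each gives a conditional independence in $P$ (Saeed et al., 2020, Theorem 3.2), and $P$ is called *faithful* if the converse holds.

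An **environment-shared MAG** is a MAG $\mathcal M$ on $V$ with $\mathcal J(\mathcal M)=\mathcal J(\mu)$.

**Notation.** Let $\mathcal D_0$ be the DAG on $V$ formed by the edges into invariant nodes. It is a subgraph of every $\mathcal D_k$. For $0\le k\le K$, we write $\mathrm{pa}_k,\mathrm{ch}_k,\mathrm{an}_k,\mathrm{de}_k$ for parents, children, ancestors and descendants in $\mathcal D_k$. Every node is its own ancestor and descendant. A set $A$ is *$0$-ancestral* if $\mathrm{an}_0(A)=A$. For invariant $u$, put

$$
\mathrm{de}(u)=\bigcup_{k=1}^K\mathrm{de}_k(u),\qquad R(u)=\bigcup_{k=1}^K\mathrm{de}_k\big(\mathrm{ch}_k(u)\cap\Delta\big).
$$

The paths defining $R(u)$ are the $\Delta$-child-through paths of Varıcı et al. (2024b).

## 3. Methodology

### 3.1 Motivation and Key Idea

Comparing $\mathcal J(\mu)$ with $\mathcal J(\mathcal M)$ involves exponentially many conditioning sets. To reduce their number, we move between the separators of a pair by adding or deleting one node at a time. We show that it suffices to check one separator in each class connected by such moves.

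In a MAG, all separators of a pair form one class. In a mixture, every separator can be moved to one of at most two canonical separators, unless a configuration that we call a *lock* is present. A lock, in turn, rules out every MAG. All proofs are in Appendix A.

### 3.2 Separation in a Mixture

**Definition 3.1 (Exposure).** Let $A$ be $0$-ancestral. A node $u\in A$ is *exposed* in $A$ if $u\in\Delta$, or if for some $k\geq1$ it has a child $c$ in $\mathcal D_k$ with $c\in\mathrm{an}_k(A)$ and $c\notin A\setminus\Delta$. Otherwise $u$ is *sheltered*. The undirected graph $G_A$ is the moral graph of $\mathcal D_0[A]$, together with a node $e$ joined to all exposed nodes.

Treating changing and invariant children separately, we see that an invariant $u\in A$ is sheltered exactly when

$$
R(u)\cap A=\emptyset,\quad\text{and every }c\in\mathrm{ch}_0(u)\text{ with }\mathrm{de}(c)\cap A\ne\emptyset\text{ lies in }A.\tag{3.1}
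$$

**Proposition 3.2.** *Let $A=\mathrm{an}_0(C\cup\{u,v\})$. Then $C$ separates $u$ and $v$ in $\mu$ if and only if $C$ meets every path between them in $G_A$.*

### 3.3 Canonical Separators

For invariant $u$, define a directed graph $\Gamma_u$ on $V$. It has an arc $x\Rightarrow w$, for $x\ne w$, when

$$
w\in\mathrm{pa}_0(x),\qquad\text{or}\qquad w\in\mathrm{ch}_0(u)\text{ and }x\in\mathrm{de}(w).
$$

In both cases, $w$ is a proper ancestor of $x$ in some $\mathcal D_k$. A set is *$u$-closed* if no arc of $\Gamma_u$ leaves it. Let $\mathrm{cl}_u(X)$ be the smallest $u$-closed set containing $X$.

**Definition 3.3 (Admissible sets).** Let $u$ be invariant and $v\neq u$. A set $A\supseteq\{u,v\}$ is *admissible for $(u,v)$* if it is $u$-closed, it is disjoint from $R(u)$, and $u,v$ are non-adjacent in the moral graph of $\mathcal D_0[A]$. The ordered pair $(u,v)$ is *free* if $u$ is invariant and $A_{uv}=\mathrm{cl}_u(\{u,v\})$ is admissible for $(u,v)$. Its *canonical separator* is then $S_{uv}=A_{uv}\setminus\{u,v\}$.

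**Proposition 3.4.** *Two nodes $u,v$ have a separator in $\mu$ if and only if $(u,v)$ or $(v,u)$ is free. If $(u,v)$ is free, then $S_{uv}$ is a separator.*

### 3.4 Existence of an Environment-Shared MAG

**Definition 3.5 (Lock).** A *lock* is a tuple $(u,v,A,Q)$ such that:

1. $A$ is admissible for $(u,v)$, and $v$ is exposed in $A$;
2. $Q\subseteq A\setminus\{u,v\}$ is a strongly connected component of $\Gamma_u$ with $|Q|\ge2$;
3. $A\setminus Q$ is $u$-closed.

If the DAGs share a topological order, every $\Gamma_u$ is acyclic, so there is no lock.

> **Algorithm 1: Construction of an environment-shared MAG**
>
> 1. Compute the free pairs and their canonical separators.
> 2. For every invariant $u$ and all $v\ne u$, $w$, $q$ in $V$, let $A=\mathrm{cl}_u(\{u,v,w,q\})$ and let $Q$ be the strongly connected component of $q$ in $\Gamma_u$. Reject if $(u,v,A,Q)$ is a lock.
> 3. Join $u$ and $v$ when neither $(u,v)$ nor $(v,u)$ is free. Record one canonical separator for every other pair.
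> 4. Orient this skeleton by the procedure of Fact A.3, obtaining $\mathcal M^*$. Reject if the procedure fails or $\mathcal M^*$ is not ancestral.
> 5. Accept and return $\mathcal M^*$ if $S_{uv}$ separates $u$ and $v$ in $\mathcal M^*$ for every free $(u,v)$. Otherwise reject.

**Theorem 3.6.** *Let $\mu$ be any mixture of $K$ DAGs on $n$ nodes.*

**(I)** *An ancestral graph $\mathcal M$ on $V$ is an environment-shared MAG if and only if:*

- *(a) $\mu$ has no lock;*
- *(b) $u,v$ are non-adjacent in $\mathcal M$ exactly when $(u,v)$ or $(v,u)$ is free; and*
- *(c) $S_{uv}$ separates $u$ and $v$ in $\mathcal M$ for every free pair $(u,v)$.*

**(II)** *An environment-shared MAG exists if and only if Algorithm 1 accepts, in which case $\mathcal M^*$ is one. The algorithm runs in time $O(Kn^3+n^6)$.*

For a faithful $P$, acceptance means that $\mathcal M^*$ encodes exactly the conditional independences of $P$. Its Markov equivalence class is then identifiable without the label. By Fact A.2, rejection means that no DAG encodes exactly these independences, however many latent variables it has.

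### 3.5 An Explicit Construction

Call $R$ *transitive* if $R(v)\subseteq R(u)$ whenever $u,v$ are invariant and $v\in R(u)$. Let $\mathcal H$ be $\mathcal D_0$ with an added edge $u\to d$ for every invariant $u$ and every $d\in R(u)\cap\Delta$.

**Corollary 3.7.** *If $R$ is transitive, then $\mathcal H$ is a DAG. Adding a latent common parent of $\Delta$ to $\mathcal H$ and taking the marginal MAG gives an environment-shared MAG. Moreover, $R$ is transitive in each of the following cases:*

1. *The mixture is poset compatible.*
2. *The nodes form three tiers, and every edge of every $\mathcal D_k$ goes from an earlier tier to a later one. The set $\Delta$ is unrestricted.*

The dynamics of W. Zhang et al. (2024) have the three tiers $\{\mathbf s,\mathbf h,\mathbf a\}$, $\{\mathbf s',\mathbf h',\mathbf a'\}$ and $\{r'\}$, where the letters denote states, hidden states, actions and reward. Their union graph is the MAG of Corollary 3.7 for the single DAG $\bigcup_k\mathcal D_k$ with $\Delta\subseteq\{\mathbf s,\mathbf h\}$. The corollary thus recovers their conclusion. It also supplies an exact MAG when the label acts on transitions and rewards.

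### 3.6 Hardness of Inclusion

By Theorem 3.6, the equality $\mathcal J(\mu)=\mathcal J(\mathcal M)$ can be tested in polynomial time. Unless P = NP, this cannot be achieved by deciding the two inclusions separately.

**Proposition 3.8.** *Given a mixture $\mu$ and a DAG $\mathcal G$ on $V$, deciding whether $\mathcal J(\mu)\subseteq\mathcal J(\mathcal G)$ is coNP-complete, even for $K=2$.*

## 4. Examples

The examples answer three questions: (1) Can an environment-shared MAG exist when the union graph fails? (2) Can the three tiers of Corollary 3.7 be replaced by four? (3) Is the lock condition needed?

**Changing masks.** In Figure 1 of W. Zhang et al. (2024), the parents of $h_1'$, $h_2'$ and $r'$ differ between the two sub-environments, but the label points only to $s,h_1,h_2$. Their union graph therefore separates $h_1'$ from $h_2'$, although the label confounds these variables.

Accounting for the changing masks gives $\Delta=\{s,h_1,h_2,h_1',h_2',r'\}$. The first component MAG then contains $h_1'\to r'$ and the second contains $h_1'\leftrightarrow r'$, so their union is not ancestral. Corollary 3.7 still applies. Its MAG has the directed edges

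$$
s\to s',\quad a\to s',\quad a\to h_1',\quad s\to r',\quad a\to r',\quad s'\to r',\quad a'\to r',
$$

and a bidirected edge on every pair in $\Delta$ other than $\{s,r'\}$.

**Beyond transitivity.** Let $\mathcal D_1$ have edges $u\to d\to v$, let $\mathcal D_2$ have edges $d\to v\to d'$, and let $\Delta=\{d,d'\}$. Then $R(u)=\{d,v\}$ and $R(v)=\{d'\}$, so $R$ is not transitive. There is no lock, and the canonical separators are $S_{ud'}=\emptyset$ and $S_{vu}=\{d\}$. By Theorem 3.6, the graph with $u\to d\to v$ and $d\leftrightarrow d'\leftrightarrow v$ is an environment-shared MAG. It has a bidirected edge at an invariant node, which no union graph has.

**Four tiers.** Add to the last example an invariant root $x$ and an edge $x\to v$. One may read $v$ as an action chosen by a fixed policy from the states $d,x$, and $d'$ as the reward.

The pairs $\{u,d'\}$ and $\{x,d\}$ are separated by $\emptyset$ but not by $\{v\}$. By Lemma A.4(1), $v$ would be an ancestor of neither $d'$ nor $x$ in an environment-shared MAG. The pair $\{x,d'\}$ is separated by $\{d,v\}$, so Lemma A.4(2) would give it a separator without $v$. The path $x\to v\to d'$ in $\mathcal D_2$ forbids this. Hence no environment-shared MAG exists, and three tiers is best possible. Example 2 of Saeed et al. (2020) is a similar obstruction.

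**A lock.** Let $\Delta=\{v,p_1,p_2\}$ and let $u,c_1,c_2$ be invariant. Both DAGs contain $u\to c_i\leftarrow p_i$ for $i=1,2$. In addition, $\mathcal D_1$ contains $c_1\to p_2$ and $\mathcal D_2$ contains $c_2\to p_1$. With $Q=\{p_1,c_1,p_2,c_2\}$, the tuple $(u,v,V,Q)$ is a lock. The canonical separators are $S_{uv}=\emptyset$ and $S_{c_iv}=\{u,p_i\}$.

Consider the MAG with edges from $u$ into all of $Q$, edges $v\to p_i\to c_i$, and all four bidirected edges between $\{p_1,c_1\}$ and $\{p_2,c_2\}$. It satisfies (b) and (c). Yet $Q$ separates $u$ and $v$ in $\mu$ and not in this MAG. Thus (a) cannot be dropped.

## 5. Related Work

**Mixtures of DAGs.** Graphical Markov properties for mixtures go back to Spirtes (1995). The closest work is that of Saeed et al. (2020), from whom we take the mixture DAG and the representation problem. Theorem 3.6 replaces their sufficient condition by an exact one. Proposition 3.4 extends the exact separability analysis of Varıcı et al. (2024a) from trees to all DAGs. Other work recovers causal edges from information beyond observational independences, such as interventions (Varıcı et al., 2024b) or rank constraints (Mazaheri et al., 2026).

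**Existence of faithful graphs.** Verma and Pearl (1992) build a candidate DAG and check it against an explicit list of independences. Algorithm 1 follows that plan, using the orientation procedure of J. Zhang (2007, 2008), but our list is implicit and can be exponentially long.

Sadeghi (2017) characterizes graphical independence models by axioms that quantify over all conditioning sets and over a preorder. Lemma A.4 rests on his ordered stability properties, and Lemma A.6 adapts his use of singleton-transitivity along connecting walks. Locks resemble the separation patterns of cyclic graphs studied by Richardson (1996). Our hardness proof uses the idea of paths with forbidden pairs (Gabow et al., 1976).

## 6. Conclusions, Limitations and Future Work

We have determined when one MAG describes a mixture of sub-environments, with no assumption on their graphs. The test consists of excluding locks and checking at most $n(n-1)$ separations in one candidate graph.

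The algorithm takes the component graphs as input, and we give no finite-sample guarantee or claim about learned neural representations. The results concern conditional independence, a single hidden label, and MAGs without selection variables. Extending them to several labels that evolve along a trajectory is a natural next step.

## References

- Gabow, H. N., Maheshwari, S. N., and Osterweil, L. J. (1976). On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2(3).
- Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.
- Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. (2026). Causal discovery in mixtures of populations. *UAI*. arXiv:2311.07454.
- Richardson, T. (1996). A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. *UAI*.
- Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30(4).
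- Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. *JMLR* 18. arXiv:1701.08366.
- Saeed, B., Panigrahi, S., and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*. arXiv:2001.11940.
- Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.
- Varıcı, B., Katz-Rogozhnikov, D., Wei, D., Sattigeri, P., and Tajer, A. (2024a). Separability analysis for causal discovery in mixture of DAGs. *TMLR*.
- Varıcı, B., Katz, D., Wei, D., Sattigeri, P., and Tajer, A. (2024b). Interventional causal discovery in a mixture of DAGs. *NeurIPS*. arXiv:2406.08666.
- Verma, T., and Pearl, J. (1992). An algorithm for deciding if a set of observed independencies has a causal explanation. *UAI*.
- Zhang, J. (2007). A characterization of Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*. arXiv:1206.5282.
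- Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
- Zhang, W., Li, Y., Yang, B., and Lu, Z. (2024). Tackling non-stationarity in reinforcement learning via causal-origin representation. *ICML*. arXiv:2306.02747.

## Appendix A. Causality Background and Proofs

We first state the three published results that we use, and then prove the separation criterion. Next we reduce the comparison of two models to one separator per class, and relate these classes to locks. The main theorem follows by combining the last two steps.

### A.1 Background

The *family* of a node in a DAG consists of the node and its parents. The *moral graph* joins two nodes when they lie in a common family.

**Fact A.1** (Lauritzen, 1996, Proposition 3.25). For disjoint sets $X,Y,Z$ in a DAG, $Z$ separates $X$ and $Y$ if and only if it meets every path between them in the moral graph of the subgraph induced on the ancestors of $X\cup Y\cup Z$.

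**Fact A.2** (Richardson and Spirtes, 2002, Sections 4 and 6). Every DAG on a superset of $V$ has a *marginal MAG* on $V$, with the same separations and ancestor relations among the nodes of $V$. Conversely, replacing each bidirected edge of a MAG by a new common parent gives a DAG with the same separations among the original nodes.

**Fact A.3** (J. Zhang, 2007, Section 4 and Lemma 4; 2008). Suppose we are given the skeleton of a MAG $\mathcal M$ and one separator for each non-adjacent pair. The following procedure returns a MAG $\mathcal M'$ with $\mathcal J(\mathcal M')=\mathcal J(\mathcal M)$:

1. Put a circle at both ends of every edge.
2. Apply the FCI rule R0, and then rules R1–R4 until none applies.
3. Replace each edge $\circ\!\!\to$ by $\to$.
4. Orient the remaining circle–circle edges, which form a chordal graph, acyclically and without unshielded colliders.

Zhang's further rules are not needed here. Rules R5–R7 do not apply to MAGs without undirected edges, and R8–R10 only replace $\circ\!\!\to$ by $\to$. On an arbitrary input, we say that the procedure *fails* if a rule contradicts an existing tail or arrowhead, or if the graph in step 4 is not chordal.

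### A.2 The Separation Criterion

**Proof of Proposition 3.2.** Take the subgraph of the mixture DAG induced on $e$ and, in each layer $k$, the copies of $\mathrm{an}_k(A)=\mathrm{an}_k(C\cup\{u,v\})$. Let $N$ be its moral graph. If $e$ is not an ancestor of any of these copies, it is isolated in $N$. By Fact A.1, $C$ is a separator exactly when $[C]$ meets every path from $[u]$ to $[v]$ in $N$.

Let $Y$ be the set of nodes of $N$ outside $[A]$. It contains $e$ and is disjoint from $[C]$. We claim that it induces a connected subgraph. From a node of $Y\setminus\{e\}$, follow a directed path in its layer until it first enters $[A]$, at a copy of $d$. The preceding node is outside $[A]$ and $A$ is $0$-ancestral, so $d\in\Delta$. That preceding node thus shares a child with $e$ and is adjacent to $e$ in $N$. This proves the claim.

For $c\in A\setminus\Delta$, the family of a copy of $c$ is a copy of its family in $\mathcal D_0$, and lies in $[A]$. Every other family meets $Y$. By Definition 3.1, a node $x\in A$ is exposed exactly when a copy of $x$ lies in one of these other families. Equivalently, some copy of $x$ has a neighbor in $Y$.

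Identifying the copies of each node of $A$ and contracting $Y$ to $e$ therefore turns $N$ into $G_A$. A path avoiding $[C]$ becomes a walk avoiding $C$.

Conversely, take a path from $u$ to $v$ in $G_A$ that avoids $C$. If it avoids $e$, it lifts to any layer. Otherwise it contains one segment $x-e-x'$. Lift the part up to $x$ to a layer where $x$ has a neighbor in $Y$. Lift the part from $x'$ onward to a layer where $x'$ has one. Joining the two parts through $Y$ gives a walk in $N$ that avoids $[C]$. ∎

We record three consequences.

**(O1)** If $C$ separates $u,v$ in $\mu$, then so does every $C'$ with $C\subseteq C'\subseteq\mathrm{an}_0(C\cup\{u,v\})\setminus\{u,v\}$. Indeed, $G_A$ is the same for all these sets.

**(O2)** For a $0$-ancestral $A\supseteq\{u,v\}$, the set $A\setminus\{u,v\}$ is a separator exactly when $A$ is admissible for $(u,v)$ or $(v,u)$. Indeed, the only paths that could avoid it are $u-v$ and $u-e-v$. By (3.1), an invariant $u$ is sheltered exactly when $A$ is $u$-closed and disjoint from $R(u)$.

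**(O3)** If $A$ is admissible for $(u,v)$, then so is every $u$-closed subset of $A$ containing $u$ and $v$. This is immediate from Definition 3.3.

**Proof of Proposition 3.4.** If a separator exists, then (O1) and (O2) give an admissible set, say for $(u,v)$. It contains $A_{uv}$, which is admissible by (O3). Conversely, if $(u,v)$ is free, then $S_{uv}$ is a separator by (O2). ∎

### A.3 Moving between Separators

Two separators of a pair are *linked* in a MAG, or in a mixture, if they are joined by a sequence of separators of that pair in which consecutive sets differ by one node.

**Lemma A.4.** *Let $C$ separate $u$ and $v$ in a MAG $\mathcal M$.*

1. *Every set between $C$ and $\mathrm{an}_{\mathcal M}(C\cup\{u,v\})\setminus\{u,v\}$ is a separator.*
2. *The set $\mathrm{an}_{\mathcal M}(\{u,v\})\setminus\{u,v\}$ is a separator, and $C$ is linked to it.*
3. *If $C'\supseteq C$ is a separator, then $C'$ can be reduced to $C$ by deleting one node at a time, passing only through separators.*

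*Proof.* Apply Fact A.1 to the DAG given by Fact A.2. Adding ancestors leaves the moral graph unchanged, which proves (1).

Suppose a member $z$ of a separator $C'$ is not an ancestor of any other member of $C'\cup\{u,v\}$. Then $C'\setminus\{z\}$ is a separator, because its moral graph is a subgraph of the previous one and omits $z$.

Now fix $B\subseteq C'$. By the preceding observation, we may delete the members of $C'$ outside $\mathrm{an}_{\mathcal M}(B\cup\{u,v\})$ in reverse topological order. Taking $C'=C$ and $B=\emptyset$, and then applying (1), proves (2). Taking $B=C$ and then applying (1) proves (3). ∎

**Lemma A.5 (Singleton-transitivity).** *Let $\mathcal J$ be the model of a MAG or of a mixture, and let $z\notin C\cup\{u,v\}$. If $(u,v\mid C)$ and $(u,v\mid C\cup\{z\})$ lie in $\mathcal J$, then so does $(u,z\mid C)$ or $(v,z\mid C)$.*

*Proof.* Put $C^+=C\cup\{z\}$ and suppose the conclusion fails. Choose walks $\alpha$ from $u$ to $z$ and $\beta$ from $v$ to $z$ that are open given $C$. For a mixture, these are walks between copies in the mixture DAG. Cut each walk at its first visit to $z$ or a copy of $z$. Both are then also open given $C^+$.

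If they end at the same node, join them there. The resulting walk is open given $C^+$ if the junction is a collider, and open given $C$ otherwise. This is a contradiction, and it settles the case of a MAG.

For a mixture, we show that the walks can be made to end in the same layer. At most one of $[u],[v]$ has a walk to $e$ that is open given $[C^+]$, since two such walks would join at the non-collider $e$. By symmetry, assume $[u]$ has none. Suppose $\alpha$ uses an edge whose head $d$ lies in $[\Delta]$.

- If $\alpha$ traverses this edge from head to tail, follow $\alpha$ to that occurrence of $d$ and then take $d\leftarrow e$. The marks at $d$ are unchanged.
- Otherwise, $\alpha$ continues from $d$ along a directed path, possibly of length zero, until it reaches a collider or ends. The node $t$ reached lies in $[C^+]$, and the earlier nodes of this directed path do not. Follow $\alpha$ to $t$, retrace the directed path to $d$, and take $d\leftarrow e$. This makes $t$ a collider and the other retraced nodes non-colliders.

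In both cases we obtain a walk from $[u]$ to $e$ that is open given $[C^+]$, which is impossible. Hence $\alpha$ stays in one layer and uses only edges of $\mathcal D_0$. It can therefore be copied to the layer where $\beta$ ends, and the contradiction above applies. ∎

**Lemma A.6 (Comparison).** *Let each of $\mathcal J,\mathcal J'$ be the model of a MAG or of a mixture on $V$. Suppose that for every $(u,v\mid C)\in\mathcal J$, the set $C$ is linked in $\mathcal J$ to some $C'$ with $(u,v\mid C')\in\mathcal J'$. Then $\mathcal J\subseteq\mathcal J'$.*

*Proof.* Suppose not. Every triple in $\mathcal J\setminus\mathcal J'$ has an open walk in the graph defining $\mathcal J'$. Over all such triples and walks, choose $(u,v\mid C)$ and $\omega$ with $\omega$ as short as possible.

The walk $\omega$ is open given $C$ but not given $C'$. The linking sequence therefore has consecutive members $B$ and $B\cup\{z\}$, in some order, such that $\omega$ is open given exactly one of them. So $\omega$ visits $z$, or a copy of $z$, in its interior.

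Consider the part of $\omega$ up to the first such visit and the part from the last such visit onward. Both are shorter than $\omega$. Neither visits $z$ or a copy of $z$ in its interior, so both are open given $B$. By Lemma A.5, one of $(u,z\mid B)$ and $(v,z\mid B)$ lies in $\mathcal J$. The corresponding part of $\omega$ contradicts minimality. ∎

### A.4 Locks

**Lemma A.7.** *If $\mu$ has no lock, then every separator of $u,v$ in $\mu$ is linked to a canonical separator, $S_{uv}$ or $S_{vu}$.*

*Proof.* By (O1) and (O2), we may assume that the separator is $A\setminus\{u,v\}$, where $A$ is admissible for one of the two orders. Suppose it is not canonical. We find $z\in A\setminus\{u,v\}$ such that $A\setminus\{z\}$ is admissible for one of the two orders. The lemma then follows from (O2) by induction on $|A|$.

*Case 1: both $u$ and $v$ are sheltered in $A$.* Then $A$ is admissible for both orders. We have $A\ne\mathrm{an}_0(\{u,v\})$, since otherwise $A=A_{uv}$. Let $z$ be the last node of $A\setminus\mathrm{an}_0(\{u,v\})$ in a topological order of $\mathcal D_0$. It has no $\mathcal D_0$-child in $A$.

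By admissibility, $z$ is not a common $\mathcal D_0$-child of $u$ and $v$. Say $z\notin\mathrm{ch}_0(u)$. Then no arc of $\Gamma_u$ goes from $A$ to $z$. So $A\setminus\{z\}$ is $u$-closed, and it is admissible by (O3).

*Case 2: one endpoint, say $v$, is exposed.* Then $A$ is admissible for $(u,v)$, and $A\setminus A_{uv}\neq\emptyset$. Both $A$ and $A_{uv}$ are $u$-closed, so their difference is a union of strongly connected components of $\Gamma_u$. Among these components, choose one, $Q$, that receives no arc from the others.

No arc enters $Q$ from $A_{uv}$ either, so $A\setminus Q$ is $u$-closed. If $|Q|\ge2$, then $(u,v,A,Q)$ is a lock. Hence $Q=\{z\}$, and (O3) applies. ∎

**Lemma A.8.** *A mixture with a lock has no environment-shared MAG.*

*Proof.* Let $(u,v,A,Q)$ be a lock, and suppose such a MAG exists. By (O2) and (O3), both $A$ and $A\setminus Q$ give separators once $u,v$ are removed. Lemma A.4(3) gives a chain

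$$
A\setminus Q=W_0\subset W_1\subset\dots\subset W_r=A
$$

that adds one node at a time, with every $W_i\setminus\{u,v\}$ a separator in $\mu$. Put $A_i=\mathrm{an}_0(W_i)\subseteq A$. We show by downward induction that $A_i=A$ for $1\le i\le r$. The case $i=r$ is clear.

Suppose $A_{i+1}=A$, where $i\ge1$, and write $W_{i+1}=W_i\cup\{z\}$. Then $A=A_i\cup\mathrm{an}_0(z)$. If $u$ is sheltered in $A_i$, then $A_i$ is $u$-closed. It meets the strongly connected set $Q$, so it contains $Q$ and equals $A$.

It remains to exclude the case where $u$ is exposed in $A_i$. In that case $v$ is sheltered in $A_i$, by Proposition 3.2. We construct two directed paths into $z$.

- Since $R(u)\cap A=\emptyset$, condition (3.1) gives $c\in\mathrm{ch}_0(u)\setminus A_i$ with $\mathrm{de}(c)\cap A_i\neq\emptyset$. As $A$ is $u$-closed, $c\in A$, and so $c\in\mathrm{an}_0(z)$. A directed path from $c$ to $z$ in $\mathcal D_0$ avoids $A_i$, because $A_i$ is $0$-ancestral and omits $c$.
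- The node $v$ is invariant, being sheltered in $A_i$, and it is exposed in $A$. So in some $\mathcal D_k$ it has a child $c'\in\mathrm{an}_k(A)$ with $c'\notin A\setminus\Delta$. Since $v$ is sheltered in $A_i$, we have $c'\notin\mathrm{an}_k(A_i)$. Hence $c'\in\mathrm{an}_k(z)$, and a directed path from $c'$ to $z$ in $\mathcal D_k$ avoids $A_i$.

Layer $k$ thus contains a walk

$$
u\to c\to\dots\to z\leftarrow\dots\leftarrow c'\leftarrow v,
$$

where $c$ or $c'$ may equal $z$. It is open given $W_{i+1}\setminus\{u,v\}$, a contradiction. This completes the induction.

Now write $W_1=(A\setminus Q)\cup\{z\}$ with $z\in Q$. Since $A_1=A$ and $A\setminus Q$ is $0$-ancestral, we get $Q\subseteq\mathrm{an}_0(z)$. As $Q$ is strongly connected and $|Q|\ge2$, there is an arc $x\Rightarrow z$ with $x\in Q\setminus\{z\}$. So $z$ is a proper ancestor of $x$ in some $\mathcal D_k$, while $x\in\mathrm{an}_0(z)$. This contradicts the acyclicity of $\mathcal D_k$. ∎

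### A.5 Proof of Theorem 3.6

**Part (I).** Suppose $\mathcal M$ is an environment-shared MAG. Lemma A.8 gives (a). Proposition 3.4 and the maximality of $\mathcal M$ give (b) and (c).

Conversely, assume (a)–(c). By (b) and (c), every non-adjacent pair of $\mathcal M$ has a separator, so $\mathcal M$ is a MAG. By Lemma A.7, every separator in $\mu$ is linked to a canonical one, which is a separator in $\mathcal M$ by (c). Lemma A.6 yields $\mathcal J(\mu)\subseteq\mathcal J(\mathcal M)$.

Next let $(u,v\mid C)\in\mathcal J(\mathcal M)$. The pair is non-adjacent, so by (b) it has a canonical separator $S$. This set is a separator in $\mathcal M$ by (c), and in $\mu$ by Proposition 3.4. By Lemma A.4(2), $C$ and $S$ are linked in $\mathcal M$. Lemma A.6 yields $\mathcal J(\mathcal M)\subseteq\mathcal J(\mu)$.

**Part (II).** We first show that step 2 finds a lock whenever one exists. Let $(u,v,A,Q)$ be a lock. If $v\in\Delta$, put $w=v$. Otherwise, let $c$ and $k$ witness that $v$ is exposed, and choose $w\in A\cap\mathrm{de}_k(c)$. Choose $q\in Q$ and put $A'=\mathrm{cl}_u(\{u,v,w,q\})$.

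Then $Q\subseteq A'\subseteq A$, and $A'$ is admissible by (O3). The node $v$ remains exposed in $A'$, for the same reason as in $A$. The set $A'\setminus Q=A'\cap(A\setminus Q)$ is $u$-closed. So $(u,v,A',Q)$ is a lock, and step 2 examines it.

If the algorithm accepts, then $\mathcal M^*$ is ancestral and satisfies (a)–(c), so (I) applies. Conversely, suppose an environment-shared MAG $\mathcal M$ exists. By (I), step 2 does not reject, and step 3 produces the skeleton of $\mathcal M$ with valid separators. By Fact A.3, $\mathcal M^*$ is a MAG with $\mathcal J(\mathcal M^*)=\mathcal J(\mathcal M)=\mathcal J(\mu)$. Hence step 5 accepts.

**Running time.** Transitive closures give all sets $\mathrm{de}(u)$ and $R(u)$ in time $O(Kn^3)$. Using (3.1), each pair in step 1 and each of the at most $n^4$ tuples in step 2 takes time $O(n^2)$.

In step 4, each rule application removes a circle, so there are $O(n^2)$ applications. Rules R0–R3 involve at most four nodes. Rule R4 asks for a discriminating path ending in a given edge. One breadth-first search finds such a path, following bidirected edges among the parents of its last node. An applicable rule can thus be found in time $O(n^4)$. Testing and orienting the chordal graph, and testing ancestrality, take time $O(n^3)$.

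Each test in step 5 is a reachability search over pairs consisting of a node and the mark by which it was entered. It takes time $O(n^2)$. The total is $O(Kn^3+n^6)$. ∎

### A.6 Proof of Corollary 3.7

For invariant $c$, splitting a directed path just before its first changing node gives

$$
\mathrm{de}(c)=\mathrm{de}_0(c)\cup\bigcup_{x\in\mathrm{de}_0(c)}R(x).
$$

By (3.1) and Proposition 3.2, $\mathcal J(\mu)$ therefore depends only on $(\Delta,\mathcal D_0,R)$.

Assume $R$ is transitive. We claim that the nodes reachable from $R(u)\cap\Delta$ by directed walks in $\mathcal H$ are exactly those of $R(u)$. No edge of $\mathcal D_0$ leaves $R(u)$, since $\mathcal D_0$ is contained in every $\mathcal D_k$. No added edge leaves $R(u)$, by transitivity. Conversely, let $w\in R(u)$. The last changing node on a path witnessing this lies in $R(u)\cap\Delta$ and is a $\mathcal D_0$-ancestor of $w$. This proves the claim.

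Each $\mathcal D_k$ is acyclic, so $u\notin R(u)$. By the claim, no directed cycle of $\mathcal H$ uses an added edge, and so $\mathcal H$ is a DAG. The claim also shows that the one-component mixture $(\mathcal H;\Delta)$ has the same triple $(\Delta,\mathcal D_0,R)$ as $\mu$, and hence the same separations. Its mixture DAG is $\mathcal H$ with a common parent of $\Delta$ added. Fact A.2 gives the required MAG.

*Case 1.* Let $\mathcal M_k$ be the marginal MAG of $\mathcal D_k$ with a latent common parent of $\Delta$. Poset compatibility means that there is a strict partial order $<$ with two properties for every $k$: proper ancestors in $\mathcal M_k$ precede their descendants, and the ends of each bidirected edge of $\mathcal M_k$ are incomparable. Any two changing nodes $d,d'$ are adjacent in every $\mathcal M_k$. So $d<d'$ forces $d\in\mathrm{an}_k(d')$ for every $k$.

Let $v\in R(u)$ be invariant, witnessed by $u\to d\to\dots\to v$ in $\mathcal D_k$ with $d\in\Delta$. Let $w\in R(v)$, and let $d'$ be the last changing node on a path witnessing this. Then $d<v<d'$, so $d\in\mathrm{an}_k(d')$. Since $d'\in\mathrm{an}_0(w)$, we get $w\in\mathrm{de}_k(d)\subseteq R(u)$.

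*Case 2.* An invariant $v\in R(u)$ ends a directed path with at least two edges. It therefore lies in the last tier, and $R(v)=\emptyset$. ∎

### A.7 Proof of Proposition 3.8

A triple in $\mathcal J(\mu)\setminus\mathcal J(\mathcal G)$ can be checked in polynomial time, so the problem is in coNP. For hardness, let $\varphi$ be a 3-CNF formula with $m\ge1$ clauses.

**The mixture.** Take an invariant root $u=w_0$ and changing nodes $w_1,\dots,w_m$, and put $v=w_m$. Both DAGs contain $u\to w_t$ for $0<t<m$.

For each variable $x_i$, take one changing node for each of its occurrences, adding dummy changing nodes if needed so that there are at least two. List them as $p_1,\dots,p_\ell$. Add invariant nodes $c_1,\dots,c_\ell$, where $c_j$ has parents $u$ and $p_j$. Put the edges $c_j\to p_{j+1}$ for $j<\ell$ in $\mathcal D_1$, and put $c_\ell\to p_1$ in $\mathcal D_2$. Call this block of $2\ell$ nodes $B_i$.

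Both graphs are acyclic. Each $B_i$ is strongly connected in $\Gamma_u$, and all arcs leaving it end at $u$. No arc leaves $u$ or $v$, and $R(u)=\{w_1,\dots,w_{m-1}\}$.

For a set $T$ of variable indices, let $B_T=\bigcup_{i\in T}B_i$. We claim that, up to symmetry, the triples of $\mathcal J(\mu)$ with no $c$-node as an endpoint are exactly the triples $(u,v\mid B_T)$. These belong to $\mathcal J(\mu)$ by (O2).

Conversely, two changing nodes have no separator, so any such triple has the form $(u,d\mid C)$ with $d\in\Delta$. By (O1) and (O2), $A=\mathrm{an}_0(C\cup\{u,d\})$ is admissible for $(u,d)$. It avoids $R(u)$ and contains each block entirely or not at all. The node $d$ cannot be a $p$-node, since it would then share a child with $u$ in $A$. So $d=v$ and $A=\{u,v\}\cup B_T$ for some $T$.

Every $c$-node in $A$ lies in $C$, because it has no child in $\mathcal D_0$. Every $p$-node in $A$ lies in $C$, because $G_A$ contains the path $u-p-e-v$. Hence $C=B_T$, which proves the claim.

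**The DAG $\mathcal G$.** For each occurrence $p$ in clause $t$, include $w_{t-1}\to p$. Also include $w_t\to p$ if the occurrence is positive, and $p\to w_t$ if it is negative. All dummy nodes and $c$-nodes are isolated. This graph is acyclic, and every triple with a $c$-node as an endpoint holds in it.

A path from $u$ to $v$ in $\mathcal G$ passes through $w_0,\dots,w_m$ in order and selects one occurrence from each clause. Its interior $w$-nodes and negative occurrences are non-colliders. Its positive occurrences are colliders without children. The path is therefore $d$-connecting given $B_T$ exactly when every selected literal is true under the assignment that sets $x_i$ to true precisely for $i\in T$.

It follows that $\mathcal J(\mu)\subseteq\mathcal J(\mathcal G)$ if and only if $\varphi$ is unsatisfiable. ∎
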